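# Windows, Strings, and $p$'s: Limits of Composable Sketches for $\ell_p$-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Pagh, and Woodruff reduce without-replacement (WOR) $\ell_p$ sampling, for $p\le2$, to heavy hitters. This gives composable sketches of size nearly linear in the sample size $k$. On a single stream of positive updates, the reduction also accommodates sliding windows and keys stored as strings. We show that for $p>3/2$ neither feature can be combined with composability in polylogarithmic space.

Every composable sketch for $\ell_p$ sampling over sliding windows needs $n^{\Omega(1)}$ bits, even for $k=1$, unit updates, and variation distance $1/3$. The same holds for $\ell_p$ heavy hitters and for constant-factor norm estimation. For these problems, mergeable summaries are therefore exponentially larger than streaming algorithms.

Without windows, one-pass composable sketches that store key strings verbatim need size $\tilde\Omega(k^{3/4}n^{1/4})$ for $\ell_2$ sampling and for residual heavy hitters. We give a matching sketch for the latter.

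## 1 Introduction

Weighted samples are often computed from data that is spread over many servers. The data consists of *elements*, each with a key in $[n]$ and a value. The *frequency* $\nu_x$ is the total value of key $x$. A *composable* (mergeable) sketch lets each server summarize its own elements, and lets the summaries be combined in any order without growing.

The WORp method of Cohen, Pagh, and Woodruff [8] samples $k$ keys without replacement, with weights $\nu_x^p$, using composable sketches of size $\tilde O(k)$. It rescales each key at random and then finds residual heavy hitters (rHH). For $p\le1$ and positive values, counter-based rHH sketches suffice. For $p>1$ the method uses CountSketch [7]. We ask whether two features of the range $p\le1$ extend to larger $p$.

**The case for windows:** Recent data is often the only data of interest. It is observed in [8] that a streaming heavy hitters sketch for sliding windows yields a sampler for sliding windows. On one stream, such sketches exist for $p=2$ [5, 11]. Composable window sketches exist with $\ell_1$ error [9, 12, 15]. So any two of composability, windows, and $p=2$ can be had in polylogarithmic space. The question is whether all three can.

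**The case for strings:** Keys such as queries and URLs are long, and a sampler should return them rather than their hashes. Counters hold such strings natively. With composable CountSketch, the options in [8, Appendix A] are a second pass, or an encoding that multiplies the sketch size by the string length. The question is whether one pass with a few stored strings could suffice.

**Related work.** On a single stream, window norms and heavy hitters for $p\le2$ take polylogarithmic space [5, 6]. For $1<p\le2$ the bounds are $\log^2n$ bits at constant accuracy, up to $\log\log n$ factors [11]. The second moment remains tractable when timestamps arrive out of order [17]. ECM-sketches [15] can be merged and estimate the second moment of a window, but their error is proportional to $\|\nu\|_1^2$. Without windows, perfect $\ell_2$ sampling with signed updates takes about $\log^3n$ bits (see [18]). For constant $k$, we know of no earlier lower bound beyond polylogarithmic for either of our questions.

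Mergeable summaries were formalized in [2]. Feldman et al. [10] compare them with streaming algorithms, and give both simulations and separations for specially constructed problems. Price and Xun [16] prove a polynomial separation for PCA.

Our planted inputs are relatives of the needle problem (see [4]). Bounding the $\chi^2$ or Fisher information of a short message is a method from distributed inference [1, 3]. We iterate such a bound along a merge tree. The outcome resembles the reduction of turnstile algorithms to linear sketches [14], but uses no deletions.

**Contributions:** Our main result, Theorem 3.1, is a polynomial lower bound for windows for every $p\in(3/2,2]$. It assumes nothing about how the sketch represents data. Theorem 5.1 treats strings, and is tight up to logarithmic factors for $\ell_2$ rHH.

| | Single stream | Composable |
|---|---|---|
| Numeric keys, no window | polylog [7] | polylog [7] |
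| Sliding windows | polylog [5, 11] | $\Omega(n^{1/100})$ (Theorem 3.1) |
| Strings stored verbatim | polylog [7] | $\tilde\Theta(n^{1/4})$ (Theorem 5.1) |

*Table 1: Size needed to find one $\ell_2$ heavy hitter in one pass over positive updates.*

## 2 Preliminaries

### 2.1 Composable sketches

A composable sketch of size $s$ has states in $\{0,1\}^s$ and three operations. $\texttt{Process}$ adds an element to a state, $\texttt{Merge}$ combines two states, and $\texttt{Query}$ produces the output. The operations may use a shared random seed of any length, fresh coins, and unlimited working memory. They are not told their position in the merge tree. We do not assume linearity or associativity.

The guarantee must hold for each fixed dataset, each fixed way of assembling its sketch, and each fixed query. Our lower bounds use at most $n$ elements, all of value $1$.

### 2.2 Samples and windows

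A *WOR $\ell_p$ sample* is the set obtained by drawing $k$ keys in succession, each with probability proportional to $\nu_x^p$ among the keys not yet drawn. The process stops early if the support is exhausted. The vector $\mathrm{tail}_k(\nu)$ is $\nu$ without its $k$ largest entries.

When elements have timestamps, $\nu^\tau$ denotes the frequencies of the elements with timestamp at least $\tau$. A window query specifies $\tau$. Our instances have timestamps in $[T]$, and all merges can take place at time $T$. They therefore also apply to a time-based window of fixed length $T$, queried at time $T+\tau-1$.

### 2.3 Distances

Let $\mathrm{hel}(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Variation distance is at most $\mathrm{hel}$. The square $\mathrm{hel}^2$ is at most the KL divergence, is subadditive over products, and does not increase under randomized maps.

We also use
$$\psi(a)=\frac{a^2}{1+|a|}.$$
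This function is even and convex, and $\psi(a)\le\min\{a^2,|a|\}$. Convexity and $\psi(ma)\le m^2\psi(a)$ give $\psi(a_1+\dots+a_m)\le m\sum_j\psi(a_j)$.

## 3 Lower Bound Overview

**Theorem 3.1.** *Fix $p\in(3/2,2]$. Let $\kappa=\lceil5/(2p-3)\rceil$ and $c_p=1/(3\kappa^2+5\kappa)$, so that $c_2=1/100$. A composable sketch needs $\Omega(n^{c_p})$ bits if, given $\tau$, it returns any one of the following:*

1. *a set of at most $k$ keys within variation distance $1/3$ of a WOR $\ell_p$ sample of $\nu^\tau$, where $1\le k\le n/2$;*
2. *a list of at most $n/2$ keys that, with probability $2/3$, contains every key with $(\nu^\tau_x)^p>\frac12\|\nu^\tau\|_p^p$;*
3. *an estimate that, with probability $2/3$, is within a fixed constant factor of $\|\nu^\tau\|_p$.*

At each time $t\le\tau$ we plant a frequent key with probability $1/2$, spread thinly over the servers. Only the key planted at time $\tau$ is in the window. A small linear sketch cannot identify this key, because the expired keys mask it. We show that a general composable sketch does no better, using two components.

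(i) The first-order effect of planting lies close to a low-dimensional subspace (Lemma 4.1). Sibling sketches are independent and identically distributed. Their information about a key can accumulate only in the few directions in which it has large variance.

(ii) Two inputs with close first-order effects at every level of the tree produce close sketches (Lemma 4.2).

## 4 Sliding Windows

Asymptotic notation in this section refers to $n\to\infty$ with $p$ fixed. Let $\sigma=\lfloor n^{c_p}\rfloor$, and suppose for contradiction that $s\le\sigma$. Set
$$r=\kappa+1,\quad L=\sigma^\kappa,\quad T=\sigma L,\quad K=\sigma^2L^{r+2},\quad M=\frac{L^{r+2}}{\sigma^{2r}},\quad\gamma=\frac1{8\sigma}.$$

### 4.1 The hard distribution

Let $\Omega=[n]\times[T]$ be the set of key-timestamp pairs, with uniform distribution $\mu$. Note that $|\Omega|\le n^2$. For a distribution $\theta$ on $\Omega$, a *$\theta$-block* has $K$ elements. The element at one uniformly random position is drawn from $\theta$, and the others are drawn independently from $\mu$.

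Draw independently a uniform $\tau\in[T]$, fair bits $z_1,\dots,z_T$, and uniform keys $x_1,\dots,x_T$. With $e_t=(x_t,t)$, define
$$\theta=\mu+\frac\gamma T\sum_{t\le\tau}z_t(\delta_{e_t}-\mu).\tag{1}$$

Given $\theta$, the data consists of $ML^r$ independent $\theta$-blocks. They are the leaves of $M$ complete $L$-ary trees of height $r$. Each leaf processes its block in timestamp order, and each internal node merges its children from left to right. The answer is a randomized function of $\tau$, the seed, and the tuple $\mathbf Y$ of the $M$ root states.

The number of elements is $N=ML^rK=\sigma^{3\kappa^2+5\kappa}\le n$. If $z_\tau=1$, the number of planted copies of $e_\tau$ is binomial with mean
$$H=\gamma ML^r/T=\sigma^{2\kappa^2+\kappa-4}/8.$$
Since $(2p-3)\kappa\ge5$ and $\kappa\ge5$, we have $H^p/N\ge\sigma/64$.

The elements drawn from $\mu$ have expected second frequency moment at most $N+N^2/n\le2N$. This also bounds their expected $p$-th moment. Hence, with probability $1-o(1)$:

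**(∗)** If $z_\tau=0$ then $\|\nu^\tau\|_p=o(H)$. If $z_\tau=1$ then $\nu^\tau_{x_\tau}\ge H/2$, and the rest of $\nu^\tau$ has $\ell_p$ norm $o(H)$.

### 4.2 First-order effects

Modify the process so that each node, with probability $n^{-2}$, replaces its state by a uniformly random one. This changes the output distribution by $o(1)$. Every state now has probability at least $2^{-s}n^{-2}\ge e^{-\sigma}$ at every node. Fix the seed. All bounds below are uniform in it.

Let $Q^i_\theta$ be the distribution of a state at height $i$, and let $Q^i=Q^i_\mu$. We call $\theta=\mu$ the *null* input. For a state $y$, define vectors $U^i(y)\in\mathbb R^\Omega$ by
$$U^0_e(y)=\frac{Q^0_{\delta_e}(y)}{Q^0(y)}-1,\qquad U^{i+1}(y)=\mathsf E\Big[\sum_{j=1}^LU^i(Y_j)\ \Big|\ Y=y\Big].\tag{2}$$
Here $Y$ is the state of a node and $Y_1,\dots,Y_L$ are the states of its children, under the null input.

Given a child's state, the leaves below it are independent of the parent's state. So $U^i(y)$ is also the conditional expectation of the sum of $U^0$ over the $L^i$ leaves. We have
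$$\mathsf E_{Y\sim Q^i}U^i(Y)=0,\qquad\sum_e\mu(e)U^i_e(y)=0,\qquad|U^i_e(y)|\le L^i|\Omega|\le n^3.$$

Let $u^i_\theta(y)=\sum_e\theta(e)U^i_e(y)$. Then $Q^0_\theta=Q^0\cdot(1+u^0_\theta)$. For the distribution (1),
$$u^i_\theta(y)=\frac\gamma T\sum_{t\le\tau}z_tU^i_{e_t}(y).\tag{3}$$

Inner products and norms on $\mathbb R^\Omega$ are taken with respect to the probability measure $\mu$. Define the norm
$$\|v\|_*=\min\{\sqrt K\,\|A\|_2+K\|B\|_1:\ v=A+B\}.$$
Informally, $A$ accounts for counters and $B$ for individually remembered elements.

**Lemma 4.1 (Low rank).** *There are a subspace $F\subseteq\mathbb R^\Omega$ with $\dim F\le rL$ and a set $\Omega_0$ with $\mu(\Omega_0)\le rL/K$ such that the following holds. For every $i\le r$ and every $y$, the vector $U^i(y)$ agrees outside $\Omega_0$ with $f+R^i(y)$, for some $f\in F$ and some $R^i(y)$ with*
$$\|R^i(y)\|_*\le b:=(3\sigma)^{r+1}.$$

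For a function $u$ on states, let $\rho_i(u)=\mathsf E_{Y\sim Q^i}\psi(u(Y))$. Call $\theta$ *weak* if $\theta\ge(1-\gamma)\mu$ and $\rho_0(u^0_\theta)\le\Delta:=1/(6L^{r+2})$.

**Lemma 4.2 (First order suffices).** *If $\theta,\theta'$ are weak and $\rho_i(u^i_\theta-u^i_{\theta'})\le\varepsilon$ for all $i\le r$, then $\mathrm{hel}(Q^r_\theta,Q^r_{\theta'})^2\le48(r+1)^2\varepsilon$.*

The proofs are in Appendices A and B.

### 4.3 Proof of Theorem 3.1

*A linear statistic that hides the last key.* Take an orthonormal basis of $\{f\cdot\mathbf 1_{\Omega\setminus\Omega_0}:f\in F\}$. Let $\phi(e)\in\mathbb R^d$, with $d\le rL$, list the values of the basis functions at $e$. Its Euclidean length satisfies $|\phi(e)|^2\le|\Omega|\le n^2$. By Lemma 4.1,
$$U^i_e(y)=c^i(y)\cdot\phi(e)+R^i_e(y)\qquad(e\notin\Omega_0).\tag{4}$$
Since $b\le\sqrt K$, we have $\|R^i(y)\|_2\le n\|R^i(y)\|_1\le n$. Therefore $|c^i(y)|\le2n^3$.

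Let $G$ be an independent standard Gaussian vector in $\mathbb R^d$, and put
$$S_t=\sum_{j\le t}z_j\phi(e_j),\qquad W_t=S_t+n^{-5}G.$$
The increments are independent. With $\mathsf h$ denoting differential entropy, this gives $I(z_t,x_t;W_t)=\mathsf h(W_t)-\mathsf h(W_{t-1})$. The sum over $t$ telescopes. As Gaussians maximize entropy for a given variance,
$$I(z_\tau,x_\tau;W_\tau\mid\tau)=\frac{\mathsf h(W_T)-\mathsf h(W_0)}T\le\frac d{2T}\ln(1+n^{14})=o(1).\tag{5}$$
The pair $(z_\tau,x_\tau)$ is independent of $\tau$. By Pinsker's inequality, it is within variation distance $o(1)$ of being independent of $(\tau,W_\tau)$.

*Simulating the sketch from the statistic.* Draw a fresh copy $(z',x')$ of all the bits and keys from their conditional distribution given $(\tau,W_\tau)$. Let $\theta'$ and $S'_\tau$ be the corresponding distribution and sum. The copy has the same joint distribution with $(\tau,W_\tau)$ as the original. In particular, $\mathsf E|S_\tau-S'_\tau|^2\le4dn^{-10}$.

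We now check the hypotheses of Lemma 4.2. Let $v$ be a fixed vector with $\|v\|_*\le\beta$, where $\beta\ge1$, and let $v=A+B$ be its optimal decomposition. By convexity,
$$\mathsf E\,\psi\Big(\frac\gamma T\sum_{t\le\tau}z_tv_{e_t}\Big)\le\gamma\,\mathsf E_{e\sim\mu}\psi(v_e)\le2\gamma\big(\|A\|_2^2+\|B\|_1\big)\le\frac{4\gamma\beta^2}K.\tag{6}$$

The base case in Appendix A shows $\|U^0(y)\|_*\le3\sigma$. So (3) and (6) give $\mathsf E\rho_0(u^0_\theta)\le27\Delta/\sigma$. Thus $\theta$ and $\theta'$ are both weak with probability $1-o(1)$.

Let $\mathcal G$ be the event that no $e_t$ or $e'_t$ lies in $\Omega_0$. It fails with probability at most $2T\mu(\Omega_0)=o(1)$. On $\mathcal G$, equations (3) and (4) express $u^i_\theta(y)-u^i_{\theta'}(y)$ as $\frac\gamma Tc^i(y)\cdot(S_\tau-S'_\tau)$ plus two remainder sums. We bound these by (6) with $v=R^i(y)$, and obtain
$$\mathsf E\big[\mathbf 1_{\mathcal G}\,\rho_i(u^i_\theta-u^i_{\theta'})\big]\le3\Big(16n^{-3}+\frac{8\gamma b^2}K\Big)=O\Big(\frac1{\sigma M}\Big).$$
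By Markov's inequality, Lemma 4.2 applies with $\varepsilon=1/(M\sqrt\sigma)$, except with probability $o(1)$. When it applies, the variation distance between $(Q^r_\theta)^{\otimes M}$ and $(Q^r_{\theta'})^{\otimes M}$ is $O(\sigma^{-1/4})$.

*The contradiction.* At a cost of $o(1)$ in variation distance, we can therefore generate $\mathbf Y$ from $\theta'$. This uses only $(\tau,W_\tau)$ and fresh coins. By (5), the pair $(z_\tau,x_\tau)$ is within $o(1)$ of being independent of $\tau$, $\mathbf Y$, and the seed.

In tasks 1 and 2, the probability that $z_\tau=1$ and the output contains $x_\tau$ is then at most $1/4+o(1)$. By (∗), correctness requires $1/3-o(1)$. In task 3, (∗) lets us guess $z_\tau$ from the estimate with probability $2/3-o(1)$, whereas only $1/2+o(1)$ is possible. ∎

## 5 Key Strings in One Pass

We now drop the timestamps. A composable sketch of size $s$ is *native* if each state determines a set of at most $s$ *held* keys, subject to these rules:

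- The initial state holds no key.
- $\texttt{Process}$ can add only the key of the processed element.
- $\texttt{Merge}$ can hold only keys held by one of its arguments.
- $\texttt{Query}$ can return only held keys.

This models strings that can be copied or discarded but cannot be rebuilt from their numeric identifiers. Arbitrary computation on the identifiers, including CountSketch, is allowed. A sketch with $w$ words and $w$ stored strings has $s=O(w\log n)$.

The *rHH task* is to return, with probability $2/3$, a list that contains every key with $\nu_x^p>\frac1k\|\mathrm{tail}_k(\nu)\|_p^p$.

**Theorem 5.1.**

*(a) Fix $p\in(3/2,2]$, and let $n/k$ exceed a sufficiently large constant. A native sketch for the rHH task, or for WOR $\ell_p$ sampling within variation distance $1/3$, has size*
$$\Omega\big(k\,(n/k)^{1-3/(2p)}/\log n\big).$$

*(b) For $p\in(1,2]$ and positive integer values with total $\mathrm{poly}(n)$, there is a native sketch for the rHH task of size*
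$$\tilde O\big(k\,(n/k)^{(1-1/p)^2}\big).$$

For $p=2$, both bounds are $k^{3/4}n^{1/4}$ up to logarithmic factors. By comparison, two-pass WORp needs $O(k)$ strings and $O(k\log^2n)$ words [8]. Part (a) is proved in Appendix C.

*Proof of (b).* Hash the keys into $6k$ buckets, and fix a key $x$ that must be returned. With probability at least $1/2$, the other keys in its bucket satisfy three conditions: none is among the top $k$, there are at most $n/k$ of them, and their $p$-th moment is at most $\nu_x^p$. Each condition fails with probability at most $1/6$, by Markov's inequality.

Assume these conditions, and let $\nu$ now denote the frequencies in that bucket. Each bucket runs the structure below for all $O(\log n)$ relevant powers of two $H$. Consider the copy with $H\le\nu_x<2H$. With $D=(1+n/k)^{1-1/p}$, we have $\|\nu\|_p\le4H$ and $\|\nu\|_1\le4HD$.

Let $w=\lceil CD^{1-1/p}\log n\rceil$ for a large constant $C$. The structure consists of a list of at most $w$ strings and a CountSketch of $O(w\log n)$ words. For any fixed vector $\nu'$, such a CountSketch estimates all entries within $\|\nu'\|_p/w^{1/p}$, with probability $1-1/\mathrm{poly}(n)$ [13].

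- **Process:** Mark each unit of the element's value independently with probability $1/H$. Form a one-element sketch that lists the string if some unit is marked, and merge it in.
- **Merge:** Add the CountSketches and unite the lists. If more than $w$ keys are listed, keep the $w$ with the largest estimates.

Let $\nu(v)$ be the frequencies below a node $v$ of the merge tree, and let $\eta(v)=\|\nu(v)\|_p/w^{1/p}$. With high probability, both of the following hold at every node.

- If $\|\nu(v)\|_1\le wH/2$, then at most $w$ units below $v$ are marked (by a Chernoff bound), so nothing is evicted at $v$.
- If $\nu_x(v)>3\eta(v)$, then $x$ is not evicted at $v$. Its estimate exceeds $2\eta(v)$, and fewer than $w$ keys have such an estimate.

Call $v$ *risky* if neither premise holds. This does not depend on the marks. The maximal risky nodes have disjoint data, so their number is $J\le8D/w$. Since values are positive, they also satisfy $\sum_v\|\nu(v)\|_p^p\le\|\nu\|_p^p$. By Hölder's inequality,
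$$\sum_v\nu_x(v)\le3w^{-1/p}J^{1-1/p}\|\nu\|_p\le\frac{12H(8D)^{1-1/p}}w\le\frac H2.$$

So at least $H/2$ units of $x$ lie below no risky node. With probability at least $1-e^{-1/2}$ one of them is marked, and then $x$ reaches the root. The union of the lists from $O(\log n)$ independent repetitions contains all required keys with high probability. ∎

## Conclusion

For $p>3/2$, composable $\ell_p$ sampling cannot be extended to sliding windows in polylogarithmic space. In the same range, two-pass WORp cannot drop its second pass while storing only a few strings verbatim in a small sketch.

Two gaps remain. First, we prove no lower bound for $1<p\le3/2$. Second, we do not expect the window exponent to be optimal. For $\ell_2$ heavy hitters it lies between $1/100$ and the value $1/2$ that follows from uniform sampling of elements.

Both lower bounds use the fact that sibling sketches are built by the same rule. They do not cover protocols that assign roles to servers in a merge tree known in advance.

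## References

1. J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.
2. P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM TODS*, 2013.
3. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
4. M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
5. V. Braverman, E. Grigorescu, H. Lang, D. Woodruff, S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. *APPROX*, 2018.
6. V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. *FOCS*, 2007.
7. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
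8. E. Cohen, R. Pagh, D. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. arXiv:2007.06744.
9. G. Cormode, S. Tirthapura, B. Xu. Time-decaying sketches for robust aggregation of sensor data. *SIAM J. Comput.*, 2009.
10. J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms*, 2010.
11. S. Feng, W. Swartworth, D. Woodruff. Tight bounds for heavy-hitters and moment estimation in the sliding window model. arXiv:2504.21175.
12. P. Gibbons, S. Tirthapura. Distributed streams algorithms for sliding windows. *SPAA*, 2002.
13. H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
14. Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
15. O. Papapetrou, M. Garofalakis, A. Deligiannakis. Sketch-based querying of distributed sliding-window data streams. *PVLDB*, 2012.
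16. E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.
17. S. Tirthapura, D. Woodruff. A general method for estimating correlated aggregates over a data stream. *ICDE*, 2012.
18. D. Woodruff, S. Zhou. Fast perfect $L_2$ sampling. arXiv:2610.38860.

## A Low Rank of the First-Order Effect

We start with a standard bound on the effect of conditioning.

**Lemma A.1.** *Let $Z_j$ be independent with mean zero, $|Z_j|\le2$, and $\sum_j\mathsf EZ_j^2\le4$. If $\Pr[E]\ge e^{-\sigma}$ and $\sigma\ge2$, then $\mathsf E[\sum_jZ_j\mid E]\le3\sigma$.*

*Proof.* Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\mathsf E\exp(\frac12\sum_jZ_j)\le e$. Conditioning on $E$ increases this by a factor of at most $e^\sigma$. Jensen's inequality then bounds the conditional mean by $2\sigma+2$. ∎

*Proof of Lemma 4.1.* All expectations are under the null input. Call $w\in\mathbb R^\Omega$ a *test* if $\|w\|_2\le\sqrt K$ and $\|w\|_\infty\le K$. The tests form the dual unit ball of $\|\cdot\|_*$. So the $\|\cdot\|_*$-distance from $v$ to a subspace $V$ is the maximum of $\langle w,v\rangle$ over tests $w\perp V$.

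We construct subspaces $\{0\}=V_0\subseteq\dots\subseteq V_r$ such that every $U^i(y)$ is within distance $b_i=(3\sigma)^{i+1}$ of $V_i$. Each step adds at most $L$ vectors, together with all vectors supported on some set of measure at most $L/K$. The lemma follows by letting $F$ be the span of the former and $\Omega_0$ the union of these sets.

*Base case.* Let $X_1,\dots,X_K$ be the elements of a null block, and let $w$ be a test. By Bayes' rule,
$$\langle w,U^0(y)\rangle=\mathsf E\Big[\sum_{j=1}^K\frac{w(X_j)-\mathsf E_\mu w}K\ \Big|\ Y=y\Big].$$
The summands are bounded by $2$ and have total variance at most $1$. Lemma A.1 gives $\|U^0(y)\|_*\le3\sigma$.

*Inductive step.* For each $y$, choose $A(y)$ and $B(y)$ with
$$U^i(y)-b_i\big(A(y)+B(y)\big)\in V_i,\qquad\sqrt K\|A(y)\|_2+K\|B(y)\|_1\le1.$$
Write $A=A(Y)$ and $B=B(Y)$ for $Y\sim Q^i$. We form $V_{i+1}$ by making two additions to $V_i$.

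- The positive semidefinite operator $w\mapsto\mathsf E[\langle w,A\rangle A]$ has trace at most $1/K$. Add its top $L$ eigenvectors. The remaining eigenvalues are at most $1/(KL)$.
- The function $e\mapsto\mathsf E|B_e|$ has mean at most $1/K$. So it exceeds $1/L$ on a set of measure at most $L/K$. Add all vectors supported on this set.

Let $w\perp V_{i+1}$ be a test. The first addition gives $\mathsf E\langle w,A\rangle^2\le1/L$. By the second, $w$ vanishes wherever $\mathsf E|B_e|>1/L$. So, by Cauchy–Schwarz,
$$\mathsf E\langle w,B\rangle^2\le\mathsf E\big[\|B\|_1\langle w^2,|B|\rangle\big]\le\frac1K\cdot\frac{\|w\|_2^2}L\le\frac1L.$$

Thus $Z=\langle w,U^i(Y)\rangle/b_i=\langle w,A+B\rangle$ has mean zero, $|Z|\le1$, and $\mathsf EZ^2\le4/L$. The $L$ children of a node give independent copies of $Z$. By (2) and Lemma A.1, $\langle w,U^{i+1}(y)\rangle\le3\sigma b_i=b_{i+1}$ for every $y$. ∎

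## B From First Order to Hellinger Distance

**Lemma B.1.** *If $\theta$ is weak, then for all $i\le r$ and all $y$,*
$$u^i_\theta(y)\ge-1\qquad\text{and}\qquad Q^i_\theta(y)\ge\tfrac1{12}Q^i(y)\big(1+|u^i_\theta(y)|\big).$$

*Proof.* Under the null input, let $v_j$ be the value of $u^0_\theta$ at the $j$-th of the $L^i$ leaves. These variables are independent, have mean zero, and satisfy $v_j\ge-\gamma$ and $\mathsf E\psi(v_j)\le\Delta$. Moreover,
$$\frac{Q^i_\theta(y)}{Q^i(y)}=\mathsf E\Big[\prod_j(1+v_j)\ \Big|\ Y=y\Big],\qquad u^i_\theta(y)=\mathsf E\Big[\sum_jv_j\ \Big|\ Y=y\Big].$$

Put $a_j=\min\{v_j,\gamma\}$ and $c_j=v_j-a_j\ge0$. Then $a_j^2\le2\psi(v_j)$ and $c_j\le2\psi(v_j)/\gamma$. Hence $\mathsf Ea_j^2\le2\Delta$ and $|\mathsf Ea_j|=\mathsf Ec_j\le2\Delta/\gamma$.

Each of the variables $Z=\pm a_j/\gamma$ and $Z=(a_j/\gamma)^2$ has $|Z|\le1$, and so $\mathsf Ee^Z\le1+4\Delta/\gamma^2$. Our parameters satisfy $4L^r\Delta\le\gamma^2$. By Markov's inequality, the event
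$$E=\Big\{\Big|\sum_ja_j\Big|\le\tfrac12\ \text{ and }\ \sum_ja_j^2\le\tfrac12\Big\}$$
fails with probability at most $3e^{1-4\sigma}$. Conditioned on $Y=y$, it fails with probability at most $3e^{1-3\sigma}\le n^{-4}$.

On $E$ we have $\sum_jv_j\ge-1/2$. Using $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, we also have on $E$
$$\prod_j(1+v_j)=\prod_j(1+a_j)\Big(1+\frac{c_j}{1+\gamma}\Big)\ge\frac1e\Big(1+\frac12\sum_jc_j\Big)\ge\frac16\Big(1+\Big|\sum_jv_j\Big|\Big).$$
Outside $E$, the product is nonnegative and $|\sum_jv_j|\le n^3$. Taking conditional expectations gives both claims. ∎

*Proof of Lemma 4.2.* Fix $\lambda\in(0,1)$, and let $\bar\lambda=\min\{\lambda,1-\lambda\}$. The mixture $\theta_\lambda=(1-\lambda)\theta+\lambda\theta'$ is weak, by convexity. Define
$$P^i=Q^i_{\theta_\lambda},\qquad\alpha^i=\frac{dP^i}{d\lambda},\qquad\beta^i=Q^i\cdot(u^i_{\theta'}-u^i_\theta).$$
The signed measures $\alpha^i$ and $\beta^i$ have total mass zero, and $\alpha^0=\beta^0$.

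For a signed measure $\xi$ on states at height $i$, let $\|\xi\|^2=\sum_y\xi(y)^2/P^i(y)$. On tuples of states, use the product of copies of $P^i$ as the denominator.

*Bounding $\beta^i$.* By Lemma B.1, the functions $1+u^i_\theta$ and $1+u^i_{\theta'}$ are nonnegative. Each is therefore at most $(1+u^i_{\theta_\lambda})/\bar\lambda$. It follows that
$$1+|u^i_{\theta'}-u^i_\theta|\le2(1+|u^i_{\theta_\lambda}|)/\bar\lambda.$$
Applying Lemma B.1 to $\theta_\lambda$ gives
$$\|\beta^i\|^2\le12\,\mathsf E_{Q^i}\frac{(u^i_{\theta'}-u^i_\theta)^2}{1+|u^i_{\theta_\lambda}|}\le\frac{24\varepsilon}{\bar\lambda}.\tag{7}$$

*Comparing $\alpha^i$ with $\beta^i$.* Let $\Gamma$ be the Markov kernel that merges $L$ states, so that $P^{i+1}=\Gamma(P^i)^{\otimes L}$. By Cauchy–Schwarz, $\Gamma$ does not increase our norms. Write $[\xi,P]_j$ for the product measure with $\xi$ in position $j$ and $P$ in the other $L-1$ positions. The product rule and (2), respectively, give
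$$\alpha^{i+1}=\Gamma\sum_j[\alpha^i,P^i]_j,\qquad\beta^{i+1}=\Gamma\sum_j[\beta^i,Q^i]_j.$$
Therefore
$$\alpha^{i+1}-\beta^{i+1}=\Gamma\sum_j[\alpha^i-\beta^i,P^i]_j+\Gamma\sum_j\big([\beta^i,P^i]_j-[\beta^i,Q^i]_j\big).$$

The terms of the first sum are orthogonal, because $\alpha^i-\beta^i$ has mass zero. That sum has norm $\sqrt L\,\|\alpha^i-\beta^i\|$.

Each term of the second sum has norm $\|\beta^i\|\chi_i$, where
$$\chi_i^2=\chi^2\big((Q^i)^{\otimes(L-1)}\,\big\|\,(P^i)^{\otimes(L-1)}\big).$$
At a leaf, $u=u^0_{\theta_\lambda}\ge-1/2$, so $\chi^2(Q^0\|P^0)=\mathsf E_{Q^0}[u^2/(1+u)]\le3\Delta$. For $i<r$, tensorization and data processing give
$$\chi_i^2\le(1+3\Delta)^{L^{i+1}}-1\le6\Delta L^{i+1}=L^{i-r-1}.$$

Combining the two sums,
$$\|\alpha^{i+1}-\beta^{i+1}\|\le\sqrt L\,\|\alpha^i-\beta^i\|+L^{(i+1-r)/2}\|\beta^i\|.$$
Unrolling this recursion yields $\|\alpha^r-\beta^r\|\le\sum_{i<r}\|\beta^i\|$. With (7), we get $\|\alpha^r\|\le(r+1)\sqrt{24\varepsilon/\bar\lambda}$.

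The curve $\lambda\mapsto\sqrt{P^r}$ has Euclidean speed $\|\alpha^r\|/2$, and $\int_0^1\bar\lambda^{-1/2}d\lambda=2\sqrt2$. Its length is thus at most $(r+1)\sqrt{48\varepsilon}$, which bounds the Hellinger distance between its endpoints. ∎

## C Lower Bound for Native Sketches

*Proof of Theorem 5.1(a).* Let $g=8k$ for sampling and $g=k$ for rHH. Take $g$ disjoint parts of $[n]$, each with $n'=\lfloor n/g\rfloor$ keys. Let $H=2^h$ be the largest power of two with $H^p\le n'$, and let $K=\lfloor H^{p-1}/200\rfloor\ge2$.

For each part $j$, draw a fair bit $z_j$ and a uniform key $x_j$ in that part. A block has $g$ groups of $K$ elements. The keys of group $j$ are independent and uniform in part $j$, except that if $z_j=1$, the key $x_j$ is *planted* at one uniformly random position. Given $(z,x)$, we sketch $H$ independent blocks and merge them along a complete binary tree.

*A correct sketch holds many planted keys.* Let $W$ be the $p$-th moment of the keys that are not planted. Then $\mathsf EW\le2gKH\le gH^p/100$.

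For rHH, we have $W<kH^p$ with probability at least $0.99$. All planted keys must then be returned.

For sampling, Chebyshev's inequality and symmetry show that at least $2k$ keys are planted with probability at least $8/9$. In that case each draw misses the planted keys with probability at most $W/(kH^p)$, whose mean is at most $0.08$. So a true sample contains at least $0.8k$ planted keys in expectation, and the output contains at least $(0.8-1/3)k$.

In both cases the root holds at least $g/20$ planted keys in expectation. Fix a seed for which this is true. Choose $j$ uniformly and condition on $z_j=1$. The root then holds $x_j$ with probability at least $1/10$. Call a block *blank* if it is generated with $z_j$ reset to $0$.

*One leaf reveals little.* Given $(j,z,x)$, let $\delta$ be the squared Hellinger distance between the leaf states of a real block and a blank block. Averaging the first distribution over $x_j$ gives the second. So, for fixed $j$ and $z$, the mean of $\delta$ is at most $I(x_j;Y\mid x_{-j})$, where $Y$ is a real leaf state.

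List the keys of each group $j'$ as $X_{j',1},\dots,X_{j',K}$ in random order, with the planted one (if any) first. For uniform $x$, these variables are independent. Their joint distribution with $Y$ does not depend on $z$, and is invariant under permutations within a group. Order the variables by their second index and then by their first.

Conditioning on more of these independent variables can only increase mutual information. Hence, for each $t\ge2$,
$$I(x_j;Y\mid x_{-j})\le I\big(X_{j,t};Y\mid(X_{j',1})_{j'\ne j}\big)\le I(X_{j,t};Y\mid\text{all earlier variables}).$$
By the chain rule, the right sides sum to at most $s$ over all $j$ and $t\ge2$. Therefore
$$\mathsf E\delta\le\frac s{g(K-1)}.\tag{8}$$

*A lone copy rarely survives.* Trace each held key back to one element. At a merge, go to the left child if it holds the key, and otherwise to the right. At a leaf, take the key's first occurrence. The element reached from a node is said to *survive* at that node. At most $s$ elements survive at any node.

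Given $(j,z,x)$ and a leaf $v$, consider the experiment in which block $v$ is real and all other blocks are blank. Let $q_{v,i}$ be the probability that the planted copy of $x_j$ in $v$ survives at height $i$.

After averaging over $x_j$, block $v$ is also blank, and the planted position is an independent uniform position of group $j$. Conditioning on $z_j=0$ at most doubles the expected number of keys that a node holds from part $j$. There are $H/2^i$ nodes at height $i$. Averaging also over $j$ and the other bits and keys gives
$$\mathsf E\sum_vq_{v,i}\le\frac H{2^i}\cdot\frac{2s}{gK}.\tag{9}$$

*The other copies help little.* Consider the siblings along the path from $v$ to the root. In hybrid $i$, block $v$ is real, the siblings of height less than $i$ are built from blank blocks, and the other siblings are built from real blocks. Let $\pi_i$ be the probability that the planted copy in $v$ survives at the root. Then $\pi_0$ is the real probability, and $\pi_h=q_{v,h}$.

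Hybrids $i$ and $i+1$ differ only in the distribution of one independent sibling state. The two distributions have squared Hellinger distance at most $2^i\delta$. Given that state, the survival probability is at most $q_{v,i}$. The Euclidean triangle inequality therefore gives
$$\sqrt{\pi_i}\le\sqrt{\pi_{i+1}}+\sqrt{2^i\delta\,q_{v,i}}.$$
By Cauchy–Schwarz and a union bound over $v$, some planted copy of $x_j$ survives at the root with probability at most
$$(h+1)\Big(\sum_vq_{v,h}+\delta\sum_{i<h}2^i\sum_vq_{v,i}\Big).$$

Except with probability $3/100$, each of the three quantities $\delta$, $\sum_vq_{v,h}$, and $\sum_{i<h}2^i\sum_vq_{v,i}$ is at most $100$ times the bound on its mean from (8) or (9). The key $x_j$ occurs at an unplanted position with probability at most $KH/n'\le1/200$. With $\zeta=s/(gK)$, we conclude that
$$\frac1{10}\le\frac3{100}+\frac1{200}+O\big(h\zeta+h^2H\zeta^2\big).$$
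Hence $\zeta=\Omega(1/(h\sqrt H))$, that is, $s=\Omega(kH^{p-3/2}/\log n)$. Substituting $H=\Theta((n/k)^{1/p})$ completes the proof. ∎
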